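# Polynomial Hardness of Minimizing the Sensitivity of Square Query Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix mechanism answers linear queries under differential privacy by way of an intermediate set of queries, the strategy. Rotating a strategy preserves its error profile but changes its sensitivity. Li, Hay, Rastogi, Miklau and McGregor gave a rank-constrained semidefinite program for the $n\times n$ strategy of least sensitivity with a given profile. They also gave a closed-form strategy within a factor $\sqrt n$ of that minimum.

We show that a polynomial factor is unavoidable. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates the least sensitivity of a square strategy with an exactly prescribed profile within a factor $n^{1/100}$. The same holds for minimizing the entrywise $L_1$ norm of $QA$ over orthogonal $Q$.

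We also give two unconditional examples. For some profiles, every square strategy has $\Omega(n^{1/50})$ times the error of a strategy with the same profile and one percent more queries. For some workloads, both approximation methods of Li et al. lose a factor $\Omega(n)$, matching their guarantee, even after the best rotation into any number of queries.

## 1 Introduction

Differential privacy [7] protects the individuals in a database by adding noise to the answers computed from it. When many related queries are posed, adding noise to each one separately is wasteful. The matrix mechanism of Li et al. [13] adds Laplace noise to a different set of queries, the *strategy*, and recovers the requested answers by least squares.

The error of a strategy is the product of two factors. One comes from its *error profile*, which determines the relative accuracy of different queries. The other is the square of its *sensitivity*. Multiplying the strategy by an orthogonal matrix changes only the second factor, so a good rotation improves every answer at once.

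This suggests choosing a profile first and then rotating. Li et al. call the second step the MinSensitivity problem. They express the search for the best square strategy as a semidefinite program with a rank constraint. They also show that a default rotation, read off from the singular value decomposition, is within a factor $\sqrt n$ of the best on a domain of size $n$. Their work leaves open whether an efficient method can come within a constant or polylogarithmic factor.

In this work we show that it cannot, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For square strategies with an exactly prescribed profile, approximating the least sensitivity within $n^{1/100}$ is NP-hard under randomized reductions. This corresponds to a factor $n^{1/50}$ in the error of every query.

The reduction starts from an exact NP-complete problem and does not use the PCP theorem. The gap comes from geometry. A Kronecker product of two random rotations can be applied one factor at a time, in either order. The two orders give two sparse strategies with the same Gram matrix. We prove that every query of small $L_1$ norm in their row space is close to a sparse combination of their rows. By linking many such pairs, we obtain a profile whose low-sensitivity strategies correspond to ways of filling in the diagonal of a small matrix. The number of queries needed is proportional to the rank of that matrix. When the rank cannot be made small enough, a square strategy must give up sparsity, and its sensitivity grows by a polynomial factor.

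We also prove two results that need no complexity assumption. The best square strategy can be polynomially worse than a slightly taller strategy with the same profile. And the factor $n$ in the two approximation guarantees of [13] is tight up to a constant, even if each approximation is followed by the best rotation into any number of rows.

Section 2 gives background. We describe the construction in Section 3 and analyze its strategies in Section 4. Section 5 derives the three results, and Section 6 discusses related work. Two technical proofs appear in the Appendix.

## 2 Background

We write $A^t$ for the transpose and $\langle A,B\rangle=\operatorname{tr}(A^tB)$. The norms $\|A\|_F$, $\|A\|_{op}$ and $\|A\|_1$ are the Frobenius norm, the operator norm, and the sum of the absolute values of all entries.

A *line* of a matrix is a row or a column, and $\|A\|_+$ is the largest $L_1$ norm of a line. This norm is submultiplicative and is at least $\|A\|_{op}$. The matrix $[A]_\tau$ is obtained from $A$ by zeroing every entry of absolute value below $\tau$.

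### 2.1 Strategies and profiles

A *strategy* is an $m\times n$ real matrix $A$ of rank $n$ whose rows are linear queries. Its *sensitivity* $\Delta_A$ is the largest $L_1$ norm of a column, so $\Delta_A\ge\|A\|_1/n$. Its *error profile* is $(A^tA)^{-1}$.

Under $\epsilon$-differential privacy, the matrix mechanism answers a query $u$ with mean squared error $(2/\epsilon^2)\,\Delta_A^2\,u(A^tA)^{-1}u^t$ [13]. The total error on a workload $W$ is the sum of this quantity over the rows of $W$.

Two strategies are *profile equivalent* if they have the same profile. For square $A$, the square strategies profile equivalent to $A$ are exactly the matrices $QA$ with $Q$ orthogonal. The program in [13, Sec. 5.4] therefore solves the following problem.

**Problem 1 (SquareMinSensitivity).** *Given a nonsingular rational $n\times n$ matrix $A$, minimize $\Delta_{QA}$ over orthogonal $n\times n$ matrices $Q$.*

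An algorithm *approximates* a minimum within a factor $\rho$ if it returns a value between the minimum and $\rho$ times the minimum.

### 2.2 Random rotations

Throughout, $q$ is a large even integer and
$$k=q^2,\qquad L=\log q,\qquad w=\lfloor\theta q\rfloor,$$
where $\theta\le 1/2$ is the absolute constant of Proposition 1 below.

Given pairs $(\Phi_z,\Psi_z)$, $z\in[d]$, of orthogonal $q\times q$ matrices, let $\mathcal O$ be the list of $2d$ matrices consisting of the products $\Phi_z\otimes\Psi_z$ and their transposes. The symbol $[U=U']$ is 1 if $U$ and $U'$ are the same member of this list, and 0 otherwise.

**Definition 2.1 (Good family).** The family is *good* if (G1)–(G3) hold for each pair $(\Phi,\Psi)$, with entries $\phi_{ac}$ and $\psi_{be}$, and (G4) holds.

- **(G1)** All entries of $\Phi$ and $\Psi$ have absolute value at most $L/\sqrt q$.
- **(G2)** Every submatrix of $\Phi$ or $\Psi$ with at most $w$ rows and at most $w$ columns has operator norm at most $1/100$.
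- **(G3)** For all maps $\pi,\sigma:[q]\to[q]$, the matrix $(\phi_{ac}\psi_{\sigma(c)\pi(a)})_{a,c}$ has operator norm at most $2L^2/\sqrt q$.
- **(G4)** For all $U,U'\in\mathcal O\cup\{I\}$, not both $I$, and all $k\times k$ matrices $Z,E$,
$$\Big|\langle Z,U^tEU'\rangle-[U=U']\,\frac{\operatorname{tr}Z\,\operatorname{tr}E}{k}\Big|\le\frac{kL^5}{\sqrt q}\,\|Z\|_+\|E\|_+ .$$

Informally, (G4) says that the only part of a sparse matrix that remains sparse under these rotations is its component along the identity.

**Proposition 1 (Random families are good).** *There is an absolute constant $\theta>0$ such that, for $d\le q$, independent Haar-distributed matrices $\Phi_z,\Psi_z\in SO(q)$ form a good family with probability tending to 1 as $q\to\infty$.*

The proof is in Appendix A.

## 3 The Construction

We first encode an NP-complete problem in the rank of a small matrix with an unknown diagonal. We then build a large Gram matrix that does not depend on the diagonal, but has a sparse factorization for each positive semidefinite choice of it.

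### 3.1 Patterns

**Definition 3.1 (Pattern).** A *pattern* consists of $2d$ indices called *ports*, a partition of the ports into $d$ pairs $\{p,\bar p\}$, and a real number $X_{pp'}=X_{p'p}$ for all $p\ne p'$. A *completion* is a symmetric matrix $X$ with these off-diagonal entries such that $X_{pp}+X_{\bar p\bar p}=4$ for every pair. We require the completion with all diagonal entries equal to 2 to be positive semidefinite.

We reduce from cubic monotone 1-in-3 satisfiability, which is NP-complete [8, 17]. An instance has $N$ variables and $N$ clauses. Each clause contains three variables, and each variable lies in three clauses. The instance is satisfiable if some assignment makes exactly one variable of each clause true.

**Proposition 2 (Hard patterns).** *There is an absolute constant $\eta_0\in(0,1/4]$ with the following property. From an instance and an even number $F\ge2$, one can construct in time polynomial in $N+F$ a pattern with $2d=14N+F$ ports such that, for $r=2d-6N-1$ and $\eta=\eta_0/d$:*

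1. *If the instance is satisfiable, some completion is positive semidefinite of rank $r$.*
2. *Otherwise, every completion $X\succeq-\eta I$ has at least $r+1$ eigenvalues greater than $\eta$.*

*Proof.* The pattern is block diagonal. An *$a$-clique*, for $a>0$, is a block whose off-diagonal entries all equal $-a$. It has the form $\operatorname{diag}(X_{pp}+a)-a\mathbf 1\mathbf 1^t$. When all $X_{pp}>-a$, it is positive semidefinite exactly when
$$\sum_p\frac{a}{X_{pp}+a}\le1,\tag{1}$$
and singular exactly when equality holds. We use three kinds of blocks.

- Each clause has a *positive block*, a 1-clique on three ports, and a *negative block*, an $a_*$-clique on three ports with $a_*=(\sqrt{33}-3)/4$. Equality holds in (1) for the diagonals $(1,3,3)$ and $(3,1,1)$, respectively.
- Each variable has a block with four left ports and four right ports,
$$\begin{bmatrix}D&\sqrt3H\\ \sqrt3H&D'\end{bmatrix},\qquad H=I_4-\tfrac12\mathbf 1\mathbf 1^t,$$
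where $D$ and $D'$ are diagonal. The matrix $H$ is orthogonal. The fourth left port is paired with the fourth right port. For each clause containing the variable, one other left port is paired with a port of its positive block, and one other right port with a port of its negative block.
- There is one *padding block*, a $\frac2{F-1}$-clique on $F$ ports that are paired among themselves. Equality holds in (1) when its diagonal is constantly 2.

With all diagonal entries equal to 2, every clique satisfies (1), and the variable blocks have eigenvalues $2\pm\sqrt3$. So this is a pattern. Define the *share* of a variable block to be 4, and the share of a clique to be its size minus one. The shares sum to $r$.

Suppose a variable block is positive semidefinite of rank at most 4. Then $D$ is positive definite and $D'=3HD^{-1}H$. Write $D^{-1}=\operatorname{diag}(u_i)$. The off-diagonal entries of $HD^{-1}H$ are $\frac14\sum_lu_l-\frac12(u_i+u_j)$, and they all vanish only if the $u_i$ are equal. Hence $D=sI$ and $D'=(3/s)I$. The internal pair gives $s+3/s=4$, so $s=3$ ("true") or $s=1$ ("false"). Both choices do give positive semidefinite blocks of rank 4.

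A satisfying assignment therefore gives each positive block the diagonal $(1,3,3)$ and each negative block the diagonal $(3,1,1)$, up to order. Give the padding block the diagonal 2. Every block is then positive semidefinite with rank equal to its share, which proves part 1.

For part 2 we first choose the constants. By (1), a positive block with diagonal in $\{1,3\}^3$ is singular only if exactly one diagonal entry is 1. So there is $\rho>0$ such that a positive block has no eigenvalue in $[-\rho,\rho]$ when its diagonal is entrywise within $\rho$ of any other vector in $\{1,3\}^3$.

By compactness, there is a positive $\eta_0\le\min(\rho,1/4)$ for which the following holds. If a variable block respects its internal pair, has diagonal entries in $[-1,5]$, and has its four smallest eigenvalues in $[-\eta_0,\eta_0]$, then its diagonal is entrywise within $\rho$ of "true" or "false". Both constants concern blocks of fixed size, so they are absolute.

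Now let $X\succeq-\eta I$ be a completion. Its diagonal entries lie in $[-\eta,4+\eta]$. A variable block plus $\eta I$ is positive semidefinite and has the submatrix $\sqrt3H$, so the block has four eigenvalues at least $\sqrt3-\eta>\eta$. All but at most one eigenvalue of an $a$-clique are at least $a-\eta>\eta$. Thus every block has at least its share of eigenvalues above $\eta$.

If $X$ has only $r$ such eigenvalues, then the remaining eigenvalues of every block lie in $[-\eta,\eta]$. The variable blocks then define an assignment, and the positive blocks show that it is satisfying. ∎

### 3.2 From patterns to strategies

Fix a pattern and give each pair $z=\{p,\bar p\}$ orthogonal matrices $(\Phi,\Psi)=(\Phi_z,\Psi_z)$. Call one port $p$ of the pair its *first* port. We identify row vectors of length $k$ with $q\times q$ matrices, and let $\Omega=[w]\times[w]$.

Define $k\times(2k-w^2)$ matrices $V_p$ and $V_{\bar p}$ by
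$$PV_p=\big(\Phi P,\ (P\Psi^t)|_{\Omega^c}\big),\qquad P'V_{\bar p}=\big(P'\Psi,\ (\Phi^tP')|_{\Omega^c}\big).$$
Both have rank $k$. Each of their columns is a unit vector with at most $q$ nonzero entries, so it has $L_1$ norm at most $\sqrt q$. We delete the coordinates in $\Omega$ so that the two matrices together have more rows than columns.

The two expressions agree when $P'=\Phi P\Psi^t$. Put $O_p=\Phi\otimes\Psi$ and $O_{\bar p}=O_p^t$, so that $P'O_p=\Phi^tP'\Psi$. Then for every port $p$, first or not,
$$V_{\bar p}=O_pV_p,\qquad\text{and hence}\qquad V_{\bar p}^tV_{\bar p}=V_p^tV_p.\tag{2}$$

**Definition 3.2 (Gram matrix of a pattern).** The matrix $G$, of order $d(2k-w^2)$, has blocks
$$G_{zz'}=\sum_{p\in z,\ p'\in z'}X_{pp'}V_p^tV_{p'},$$
where $X$ is any completion. By (2), the choice of completion does not matter.

**Proposition 3 (Completions give sparse factors).** *If some completion is positive semidefinite of rank at most $j\le 2d$, then $G=B^tB$ for a matrix $B$ with $jk$ rows and $\Delta_B\le4\sqrt{dq}$.*

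*Proof.* Write $X=\sum_{l=1}^j\xi_l\xi_l^t$. For $z=\{p,\bar p\}$, let block $(l,z)$ of $B$ be $\xi_{lp}V_p+\xi_{l\bar p}V_{\bar p}$. Then $B^tB=G$. Since $\sum_l(\xi_{lp}^2+\xi_{l\bar p}^2)=4$, Cauchy–Schwarz bounds the $L_1$ norm of each column by $\sqrt{8jq}\le4\sqrt{dq}$. ∎

In particular, $G$ is always positive semidefinite.

## 4 The Analysis of Sensitivity

In this section we prove a converse to Proposition 3 that survives a polynomial increase in sensitivity. We assume throughout that the family $(\Phi_z,\Psi_z)$ is good.

### 4.1 Decoding a single query

A query in the row space of $V_p$ is a combination of the rows of $V_p$ and $V_{\bar p}$ in many ways. If the query has small $L_1$ norm, thresholding finds a sparse combination close to it.

**Lemma 1 (Decoding).** *Let $p$ be a first port and $\|P\|_F\le3$. Put $P'=\Phi P\Psi^t$ and $\nu=1+\|PV_p\|_1/\sqrt q$. For $q^{-1/4}\le\tau'\le\tau\le1$, each of*
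$$\big\|P-[P]_\tau-\Phi^t[P']_\tau\Psi\big\|_F^2,\qquad\big\|[P]_\tau-[P]_{\tau'}\big\|_F^2,\qquad\big\|[P']_\tau-[P']_{\tau'}\big\|_F^2$$
*is $O(\nu\sqrt\tau)$, with an absolute implied constant.*

The proof is in Appendix B.

### 4.2 Counting the queries

We now decode every row of a factor of $G$. A fine threshold gives an accurate decomposition, and a coarse threshold gives sparse matrices with which to test it.

**Theorem 1 (Sparse factors give completions).** *There is an absolute constant $K$ with the following property. Let $G$ be built from a pattern with $d\ge2$ pairs and a good family with $q\ge d^K$, and let $\eta=\eta_0/d$. Suppose $B$ has $m\le2dk$ rows, $B^tB=G$, and $\|B\|_1\le k\,q^{0.5202}$. Then some completion $X\succeq-\eta I$ has at most $m/k+1/2$ eigenvalues greater than $\eta$.*

*Proof.* The notation $\tilde O(\cdot)$ hides a factor $(dL)^C$ with $C$ an absolute constant. Put
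$$s=q^{0.0202},\qquad g=q^{0.0001},\qquad\tau_0=q^{-0.0408},\qquad\tau_1=q^{-0.204}.$$
These satisfy
$$s\sqrt{\tau_0}=g^{-2},\qquad s\sqrt{\tau_1}=\tau_0^2g^{-2},\qquad\tau_0^{-2}\tau_1^{-2}q^{-1/2}\le g^{-1}.\tag{3}$$
For large $K$, any quantity that is $\tilde O(1/g)$ is as small as we need below.

**Coordinates.** Let $B_z$ consist of the columns of $B$ belonging to pair $z$, and let $p\in z$. By (2), every vector in the kernel of $V_p$ lies in the kernel of $G_{zz}=B_z^tB_z$. So $B_z=Y_pV_p$ for a unique $m\times k$ matrix $Y_p$, and $Y_p=Y_{\bar p}O_p$. Because the $V_p$ have full row rank, every completion $X$ satisfies
$$Y_p^tY_{p'}=X_{pp'}I+X_{p\bar p'}O_{p'}+X_{\bar pp'}O_p^t+X_{\bar p\bar p'}O_p^tO_{p'}.\tag{4}$$
Definition 3.1 implies $|X_{p\bar p}|\le2$. Taking $p'=p$ in (4) gives $\|Y_p\|_{op}^2\le8$, so every line of $Y_p$ has Euclidean norm at most 3.

**Decoding.** Define
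$$C_p=[Y_p]_{\tau_1},\qquad\hat C_p=[Y_p]_{\tau_0},\qquad R_p=Y_p-C_p-C_{\bar p}O_p.$$
Then $\|C_p\|_+\le9/\tau_1$ and $\|\hat C_p\|_+\le9/\tau_0$, and both matrices have Frobenius norm at most $3\sqrt k$. Also $R_{\bar p}=R_pO_{\bar p}$.

Apply Lemma 1 to each row of $Y_p$, for each first port $p$. The values of $\nu$ sum to at most $m+sk=\tilde O(sk)$. By (3), every port satisfies
$$\|R_p\|_F=\tilde O(\tau_0\sqrt k/g),\qquad\|C_p-\hat C_p\|_F=\tilde O(\sqrt k/g).\tag{5}$$

**The completion.** For each first port put $X_{pp}=\|C_p\|_F^2/k$ and $X_{\bar p\bar p}=4-X_{pp}$. Let
$$E_{pp'}=C_p^tC_{p'}-X_{pp'}I,$$
so that $\|E_{pp'}\|_+=O(\tau_1^{-2})$. Call $Z$ a *test* if it is $I$ or a product $\hat C_u^t\hat C_{u'}$ for ports $u,u'$. Every test satisfies
$$\|Z\|_+\le81\tau_0^{-2},\qquad\|Z\|_F\le27\sqrt k/\tau_0,\qquad|\operatorname{tr}Z|\le9k.$$
We claim that for all tests and all ports,
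$$\langle Z,E_{pp'}\rangle=\tilde O(k/g).\tag{6}$$

Expand $(Y_p-R_p)^t(Y_{p'}-R_{p'})$ in two ways and subtract (4). This gives
$$E_{pp'}+E_{p\bar p'}O_{p'}+O_p^tE_{\bar pp'}+O_p^tE_{\bar p\bar p'}O_{p'}=R_p^tR_{p'}-R_p^tY_{p'}-Y_p^tR_{p'}.$$
The inner product of $Z$ with the right side has absolute value at most
$$\|Z\|_{op}\|R_p\|_F\|R_{p'}\|_F+3\|Z\|_F\big(\|R_p\|_F+\|R_{p'}\|_F\big),$$
which is $\tilde O(k/g)$ by (5). Apply (G4) to the last three terms on the left. By (3), the errors are again $\tilde O(k/g)$. Thus
$$\langle Z,E_{pp'}\rangle+[p=p']\,\frac{\operatorname{tr}Z\,\operatorname{tr}E_{\bar p\bar p}}{k}=\tilde O(k/g).\tag{7}$$
For a first port, $\operatorname{tr}E_{pp}=0$ by construction. Then (7) with $Z=I$ gives $\operatorname{tr}E_{\bar p\bar p}=\tilde O(k/g)$. So the second term of (7) is always $\tilde O(k/g)$, which proves (6).

With $Z=I$, (6) says that $X$ is entrywise within $\tilde O(1/g)$ of the positive semidefinite matrix $(\langle C_p,C_{p'}\rangle/k)_{p,p'}$. Hence $X\succeq-\eta I$.

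**The number of rows.** Suppose $X$ has $j\ge1$ eigenvalues greater than $\eta$. Scaling their eigenvectors gives a $2d\times j$ matrix $T$ with $T^tXT=I$ and entries of absolute value at most $\eta^{-1/2}=\tilde O(1)$. Let $D$ be the $m\times jk$ matrix whose $l$-th block is $\sum_pT_{pl}C_p$. Define $\hat D$ from the $\hat C_p$ in the same way.

The blocks of $D^tD-I$ are combinations of the $E_{pp'}$, and the blocks of $\hat D^t\hat D$ are combinations of tests. All coefficients are $\tilde O(1)$. So (6) gives
$$\|D\|_F^2=jk+\tilde O(k/g),\qquad\langle\hat D^t\hat D,D^tD\rangle=\|\hat D\|_F^2+\tilde O(k/g).$$
By (5), $\|D-\hat D\|_F=\tilde O(\sqrt k/g)$. The $m\times m$ matrix $\hat DD^t$ therefore satisfies
$$\operatorname{tr}(\hat DD^t)=jk+\tilde O(k/g),\qquad\|\hat DD^t\|_F^2=\langle\hat D^t\hat D,D^tD\rangle=jk+\tilde O(k/g).$$
The squared trace of an $m\times m$ matrix is at most $m$ times its squared Frobenius norm. Hence $m\ge jk-\tilde O(k/g)\ge(j-\frac12)k$. ∎

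## 5 Limits on Optimization

We now apply the analysis to the optimization methods of [13].

### 5.1 Hardness of SquareMinSensitivity

**Theorem 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates SquareMinSensitivity within a factor $n^{1/100}$. The same holds for the minimum of $\|QA\|_1$ over orthogonal $n\times n$ matrices $Q$.*

*Proof.* Given an instance with $N$ variables, take the pattern of Proposition 2 with $F=2\lceil28N/\theta^2\rceil$. Let $q=(2d)^{K'}$ for a sufficiently large absolute integer $K'\ge K$. Choose the $\Phi_z,\Psi_z$ at random and put $n=rk$.

Since $w\ge\theta q/2$, we have $dw^2\ge(6N+1)k$. The order of $G$ is therefore
$$d(2k-w^2)\le(2d-6N-1)k=n.$$
Pad $G$ with zero rows and columns to order $n$. The reduction outputs a rational matrix $A$ within $1/(4\sqrt n)$ of $G^{1/2}+I/(2\sqrt n)$ in operator norm.

This takes randomized polynomial time. Haar matrices are obtained by orthonormalizing Gaussian matrices. Only inverse-polynomial accuracy is needed, because $\|G_1^{1/2}-G_2^{1/2}\|_{op}\le\|G_1-G_2\|_{op}^{1/2}$ for positive semidefinite matrices. With probability at least $0.9$, the computation reaches this accuracy and the underlying exact family is good. Assume that both events occur.

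The matrix $A$ is nonsingular and $\|A-G^{1/2}\|_{op}\le n^{-1/2}$. So for every orthogonal $Q$, corresponding columns of $QA$ and $QG^{1/2}$ differ by at most 1 in $L_1$ norm. Put $b=4\sqrt{dq}+1$.

Suppose the instance is satisfiable. Propositions 2 and 3 give an $n\times n$ matrix $B$ with $B^tB=G$ and $\Delta_B\le4\sqrt{dq}$. By the polar decomposition, $B=QG^{1/2}$ for some orthogonal $Q$. Thus
$$\|QA\|_1/n\le\Delta_{QA}\le b.$$

Suppose the instance is unsatisfiable. For any orthogonal $Q$, the matrix $QG^{1/2}$ is a factor of $G$ with $rk$ rows. If $\|QG^{1/2}\|_1\le kq^{0.5202}$, Theorem 1 gives a completion $X\succeq-\eta I$ with at most $r$ eigenvalues above $\eta$. This contradicts Proposition 2. Since $n\le2dq^2$, we conclude for large $K'$ that
$$\Delta_{QA}\ge\frac{\|QA\|_1}{n}\ge\frac{q^{0.5202}}{2d}-1>n^{1/100}\,b.\tag{8}$$
An $n^{1/100}$-approximation to either minimum distinguishes the two cases. ∎

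For a fixed profile, error is proportional to squared sensitivity. The corresponding factor for the error of any nonzero query is $n^{1/50}$.

### 5.2 Square and rectangular strategies

The MinSensitivity problem of [13] allows any number of rows, while the program given for it returns a square matrix. The two minima can be far apart.

**Theorem 3.** *For every $\gamma>0$ and infinitely many $n$, there is a strategy with $n$ columns, at most $(1+\gamma)n$ rows and sensitivity $O_\gamma(n^{1/4})$, such that every profile equivalent square strategy has sensitivity at least $n^{1/4+1/100}$.*

*Proof.* Fix an unsatisfiable instance, for example the four triples on four variables. Fix an even $F\ge2\lceil28N/\theta^2\rceil$ so large that $2d\le(1+\gamma)r$. Let $q\to\infty$, choose a good family, and define $n$, $G$ and $A$ as above. Now $d$ is constant and $n=\Theta(q^2)$. As in (8), every square strategy with the profile of $A$ has sensitivity $\Omega(q^{0.5202})$. This exceeds $n^{0.26}$ for large $q$.

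Apply Proposition 3 to the completion with constant diagonal 2. It gives a factor $Q_0G^{1/2}$ of sensitivity at most $4\sqrt{dq}$, where $Q_0$ is $2dk\times n$ with orthonormal columns. The strategy $Q_0A$ has the profile of $A$, at most $(1+\gamma)n$ rows, and sensitivity at most $4\sqrt{dq}+\sqrt{1+\gamma}$. ∎

### 5.3 Rotating the approximate strategies

Li et al. give two efficient methods for choosing a profile for a workload $W$ [13, Sec. 5.2]. Write $S=A^tA$. Both methods minimize $\operatorname{tr}(WS^{-1}W^t)$ times a substitute for $\Delta_A^2$. The *$L_2$ approximation* uses $\max_iS_{ii}$, and the *singular value bound approximation* uses $\operatorname{tr}S$. Each is within a factor $n$ of the least total error, and Li et al. propose rotation as a way to improve the result. In the worst case, rotation improves this guarantee by at most a constant factor.

**Theorem 4.** *For every even $n$ there is a full rank $n\times n$ workload $W$ with the following property. Every strategy, with any number of rows, that is profile equivalent to a solution of either approximation has $\Omega(n)$ times the total error of the identity strategy.*

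*Proof.* By Kashin's theorem [10, 18], there are an absolute constant $c>0$ and an orthogonal matrix $U$ of order $n/2$ such that every vector $f=(v,Uv)$ satisfies $\|f\|_1\ge c\sqrt n\|f\|_2$. The orthogonal projection $P$ onto these vectors has constant diagonal $1/2$. Let $W=P+n^{-2}(I-P)$.

By Cauchy–Schwarz, $\operatorname{tr}S\cdot\operatorname{tr}(WS^{-1}W)\ge(\operatorname{tr}W)^2$, with equality exactly when $S$ is a multiple of $W$. Also $\max_iS_{ii}\ge\operatorname{tr}S/n$, with equality for such $S$. So the solutions of both approximations are exactly those with $S$ proportional to $W$. Scaling does not affect error, so consider any $B$ with $B^tB=W$.

Each row $f$ of $B$ has $\|f\|_2\le1$. Write $f=f_1+f_2$ with $f_1=fP$. Then
$$\|f\|_1\ge\|f\|_1\|f\|_2\ge c\sqrt n\,\|f_1\|_2^2-\sqrt n\,\|f_2\|_2\|f\|_2.$$
Summing over the rows, we have $\sum\|f_1\|_2^2=n/2$, $\sum\|f_2\|_2^2=1/(2n)$ and $\sum\|f\|_2^2\le n$. Hence $\|B\|_1\ge cn^{3/2}/2-\sqrt n$, and $\Delta_B=\Omega(\sqrt n)$.

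The total error of $B$ is $(2/\epsilon^2)\Delta_B^2\operatorname{tr}W=\Omega(n^2/\epsilon^2)$. That of the identity is $(2/\epsilon^2)\operatorname{tr}(W^2)\le2n/\epsilon^2$. ∎

## 6 Related Work

Closest to this work is the paper of Li et al. [13], which introduced the problem and the upper bounds considered here. Li and Miklau [14] observe that the need to minimize $L_1$ sensitivity separates the pure matrix mechanism from its $(\epsilon,\delta)$ version, in which the profile alone determines the error. McKenna et al. [15] search restricted families of strategies numerically. Arkhipov and Kalinin [2] and Bhowmik and Hasan [4] bound the error of Laplace strategies for prefix sums. We know of no earlier published hardness result for minimizing sensitivity at a fixed profile.

Minimizing $\|QA\|_1$ is also a form of orthogonal dictionary learning. Efficient recovery is known under random data models [19, 20]. In the worst case, Tillmann [22], building on Gottlieb and Neylon [9], proves hardness within $2^{\log^{1-\varepsilon}n}$ for general dictionaries with the number of nonzero entries as objective. Bhattiprolu [3] proves almost polynomial hardness for maximizing the ratio of $L_2$ to $L_1$ norm over a subspace. Both results assume that NP has no quasi-polynomial time algorithms (randomized, in the second case). Theorem 2 concerns a different problem and gives a polynomial factor by a polynomial-time reduction.

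Several ingredients of our proof are borrowed. Minimizing rank by changing a diagonal is the classical problem of minimum rank factor analysis, shown NP-hard by Tunçel, Vavasis and Zhou [23]. Proposition 2 is a robust variant with paired entries. Property (G2) is a standard uncertainty principle of the kind used in compressed sensing [6]. The random splitting of rows in Appendix A follows the decoupling method of Bourgain and Tzafriri [5]. Bounding dimension by trace and Frobenius norm is also standard; see Alon [1]. Applying the two factors of a Kronecker product separately resembles the hypergraph product of Tillich and Zémor [21].

Theorem 3 has an analogue in solid state physics. There, localized tight frames can exist even when a topological obstruction rules out localized orthonormal bases of Wannier functions [11].

## 7 Conclusion

We have shown that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best efficiently achievable approximation factor for the sensitivity of a square strategy with a given profile lies between $n^{1/100}$ and $n^{1/2}$. We have also shown that requiring a square strategy can cost a polynomial factor, and that choosing the profile by either method of [13] can cost a factor of order $n$ in error.

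We have not determined the optimal exponent, and we did not try to optimize ours. Our hardness proof uses both the limit on the number of rows and the exactness of the profile. It does not cover MinSensitivity with unlimited rows, or the minimization of total error over all strategies. An explicit good family would make the reduction deterministic.

# Appendix

## A Random Families Are Good

Here we prove Proposition 1. We use concentration on the rotation group [12, 16]. There is an absolute $c>0$ such that, if $\Phi$ is Haar-distributed on $SO(q)$ with $q\ge3$ and $f$ is $\Lambda$-Lipschitz in the Frobenius norm, then
$$\Pr\big[|f(\Phi)-\mathbb Ef|>s\Lambda\big]\le2e^{-cqs^2}.\tag{9}$$
For fixed $\Gamma$, this applies to $f(\Phi)=\langle\Phi,\Gamma\rangle$ with mean 0 and $\Lambda=\|\Gamma\|_F$. With $s=L$, it permits a union bound over $e^{O(q\log q)}$ events.

We also use $1/4$-nets of the unit sphere in $\mathbb R^l$ of size at most $9^l$. An operator norm is at most twice the maximum of the associated bilinear form over two such nets.

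**Properties (G1)–(G3).** For (G1), apply (9) to each entry with $s=L/\sqrt q$.

For (G2), take $s=1/200$ and a union bound over at most $2d\binom qw^2\,81^w$ choices of a matrix, a submatrix and two net points. This succeeds when $\theta$ is a small enough constant.

For (G3), condition on a $\Psi$ satisfying (G1). For net points $u,v$, take $\Gamma_{ac}=u_av_c\psi_{\sigma(c)\pi(a)}$, so that $\|\Gamma\|_F\le L/\sqrt q$. Use $s=L$ and a union bound over $d\,q^{2q}81^q$ choices.

**Property (G4).** A nonnegative matrix with line sums at most 1 is a convex combination of partial permutation matrices. By bilinearity, it therefore suffices to prove an error bound $O(kL^4/\sqrt q)$ for signed partial permutation matrices. Write
$$E_{\alpha,\pi(\alpha)}=\varepsilon_\alpha,\qquad Z_{\beta,\sigma(\beta)}=\zeta_\beta,$$
with all other entries zero. Here $\pi,\sigma$ are permutations of $[q]^2$, and $\varepsilon_\alpha,\zeta_\beta\in\{0,\pm1\}$. Then
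$$\langle Z,U^tEU'\rangle=\sum_{\alpha,\beta}\varepsilon_\alpha\zeta_\beta\,U_{\alpha\beta}\,U'_{\pi(\alpha)\sigma(\beta)}.\tag{10}$$
If $U$ or $U'$ is $I$, at most $k$ terms are nonzero and each is at most $L^2/q$ in absolute value, which suffices.

Otherwise write $U=\Phi\otimes\Psi$, renaming the transposes if necessary. Put $\alpha=(a,b)$ and $\beta=(c,e)$, so that $U_{\alpha\beta}=\phi_{ac}\psi_{be}$. The entry $U'_{\pi(\alpha)\sigma(\beta)}$ is also a product of two matrix entries. Call a term of (10) *$\Phi$-free* if neither of those two entries is taken from row $a$ of $\Phi$.

*Claim.* With probability tending to 1, for all $U,U',\pi,\sigma,\varepsilon,\zeta$, the $\Phi$-free terms sum to $O(kL^4/\sqrt q)$.

To prove the claim, fix $b,e$ and a set $\mathcal I$ of $q/2$ rows. Put $\Gamma_{ac}=\varepsilon_\alpha\zeta_\beta U'_{\pi(\alpha)\sigma(\beta)}$ if $a\in\mathcal I$ and this entry of $U'$ takes no factor from the rows $\mathcal I$ of $\Phi$. Put $\Gamma_{ac}=0$ otherwise.

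Rotate the rows $\mathcal I$ of $\Phi$ by an independent Haar matrix $\Theta\in SO(q/2)$. This changes neither $\Gamma$ nor the joint distribution of the family. It turns $\langle\Phi,\Gamma\rangle$ into $\langle\Theta,\Gamma_{\mathcal I}\Phi_{\mathcal I}^t\rangle$, where subscripts select rows, and $\|\Gamma_{\mathcal I}\Phi_{\mathcal I}^t\|_F\le\|\Gamma\|_F$. Applying (9) to $\Theta$ gives
$$|\langle\Phi,\Gamma\rangle|\le L\|\Gamma\|_F$$
except with probability $2e^{-cqL^2/2}$.

For fixed $b,e$, the definition of $\Gamma$ involves only $q$ values of each of $\pi,\sigma,\varepsilon,\zeta$. There are at most $(3q^2)^{2q}$ choices for these values, $2^q$ for $\mathcal I$, and polynomially many for $U,U',b,e$. So with probability tending to 1, the bound holds for all choices. Under (G1), $\|\Gamma\|_F\le L^2$, and hence $|\langle\Phi,\Gamma\rangle|\le L^3$.

Now average over a uniformly random $\mathcal I$. A term that is not $\Phi$-free is never included. All $\Phi$-free terms are included with the same probability. That probability is $1/2$ if $U'$ comes from another pair, and $q/(4(q-1))$ otherwise. So for fixed $b,e$, the $\Phi$-free terms sum to at most $4L^3|\psi_{be}|$ in absolute value. Summing over $b,e$ proves the claim.

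By symmetry, the claim also holds for *$\Psi$-free* terms, which take no factor of $U'$ from row $b$ of $\Psi$. Three cases remain.

*Case 1: $U'$ comes from another pair.* Every term is $\Phi$-free, and the claim gives the bound.

*Case 2: $U'=U^t$.* A term is $\Phi$-free unless $a$ is the first coordinate of $\sigma(\beta)$. There are $q^3$ exceptional terms, each at most $L^4/q^2$ in absolute value. Their total $qL^4$ is within the bound.

*Case 3: $U'=U$.* The $\Phi$-free terms are those in which $\pi$ changes the first coordinate of $\alpha$. Remove them by setting the corresponding $\varepsilon_\alpha$ to zero. The remaining terms with $\pi(\alpha)\ne\alpha$ are the $\Psi$-free ones, and we remove these too. The same argument for $U^t$, with the roles of $\alpha$ and $\beta$ exchanged, removes the terms with $\sigma(\beta)\ne\beta$. At a total cost of $O(kL^4/\sqrt q)$, we are left with
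$$\sum_{a,b,c,e}E_{\alpha\alpha}Z_{\beta\beta}\,\phi_{ac}^2\psi_{be}^2.\tag{11}$$

For $u,v\in\{0,\pm1\}^q$, the function $\sum_{a,c}u_av_c(\phi_{ac}^2-1/q)$ has mean zero and is $2\sqrt q$-Lipschitz on $SO(q)$. By (9), with probability tending to 1 its absolute value is at most $2L\sqrt q$, for all $u,v$ and all matrices of the family. Replacing $\phi_{ac}^2$ by $1/q$ therefore changes (11) by at most
$$2L\sqrt q\sum_{b,e}\psi_{be}^2=2Lk/\sqrt q.$$
Replacing $\psi_{be}^2$ by $1/q$ then costs at most the same amount, and leaves $\operatorname{tr}E\operatorname{tr}Z/k$. ∎

## B Decoding a Query

Here we prove Lemma 1. All unmarked norms are Frobenius norms. If $\nu\sqrt\tau>1$, the bounds follow from $\|P\|\le3$. Otherwise put
$$h=\lceil(\nu/\tau)^{2/3}\rceil,\qquad\rho=\nu^{2/3}\tau^{1/3}.$$
Then $h\le2q^{1/4}\le w$, $\nu/\sqrt h\le\rho$, $\tau h\le2\rho$ and $\rho^2\le\nu\sqrt\tau$. It suffices to bound the three norms by $O(\rho)$.

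**Step 1: supports.** Let $S$ be the set of cells holding the $hw$ entries of $\Phi P$ of largest absolute value. Let $S'$ be the corresponding set for the entries of $P\Psi^t$ outside $\Omega$. In each case, the remaining entries have Euclidean norm at most $\nu\sqrt q/\sqrt{hw}=O(\rho)$.

Let $\mathcal I$ and $\mathcal J$ be the sets of rows and of columns that contain at least $w$ cells of $S$. Define $\mathcal I'$ and $\mathcal J'$ from $S'$ in the same way. Each of these four sets has at most $h$ elements. Define two orthogonal projections on $q\times q$ matrices:

- $\Pi$ projects onto the matrices $Y$ such that $\Phi Y$ is supported on the union of $S$, the rows $\mathcal I$ and the columns $\mathcal J$.
- $\Pi'$ projects onto the matrices $Y$ such that $Y\Psi^t$ is supported on the union of $S'$, $\Omega$, the rows $\mathcal I'$ and the columns $\mathcal J'$.

Both $\|P-\Pi P\|$ and $\|P-\Pi'P\|$ are $O(\rho)$.

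Let $\mathcal A$ be the space of matrices $A_0+\Phi^tA_1\Psi$, where $A_0$ is supported on $\mathcal I'\times\mathcal J$ and $A_1$ on $\mathcal I\times\mathcal J'$. Both projections fix every element of $\mathcal A$. Write
$$P=A_0+\Phi^tA_1\Psi+R,\qquad R\perp\mathcal A.$$

**Step 2: the remainder is small.** We show that
$$|\langle\Pi R,\Pi'R\rangle|\le\tfrac12\|R\|^2.\tag{12}$$

Split the cells of $S$ outside the rows $\mathcal I$ and the columns $\mathcal J$ into three sets. The set $S_1$ holds those whose column contains at least $h$ cells of $S$. The set $S_2$ holds the remaining ones whose row contains at least $h$ cells of $S$. The set $S_3$ holds the rest.

The indicator of the support defining $\Pi$ is then a signed sum of the indicators of six *pieces*: the band of rows $\mathcal I$, the band of columns $\mathcal J$, their intersection, and $S_1,S_2,S_3$. For $\Pi'$ there are six analogous pieces and a seventh, the part of $\Omega$ not already covered.

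The pieces have two properties. Every piece other than a band has at most $w$ cells in each line. Every piece other than $S_3$ and $S_3'$ lies within $w$ rows or within $w$ columns.

Expand $\langle\Pi R,\Pi'R\rangle$ into 42 terms. Up to sign, each has the form
$$\langle\Phi^tM,M'\Psi\rangle=\langle M\Psi^t,\Phi M'\rangle,\tag{13}$$
where $M$ is $\Phi R$ restricted to a piece of $\Pi$, and $M'$ is $R\Psi^t$ restricted to a piece of $\Pi'$. Both have norm at most $\|R\|$.

Suppose $M$ lies within $w$ columns and each row of $M'$ has at most $w$ nonzero entries. Then $\Phi^tM$ lies within the same columns. By (G2), the restriction of each row of $M'\Psi$ to those columns has at most $1/100$ times the norm of that row. So (13) is at most $\|R\|^2/100$ in absolute value. The two forms of (13) give the same bound with $M$ and $M'$ exchanged, and with rows and columns exchanged. By the two properties above, this covers all but three terms.

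Two of the three pair a band of rows with a band of columns. They equal the squared norm of $R$ on $\mathcal I'\times\mathcal J$ and the squared norm of $\Phi R\Psi^t$ on $\mathcal I\times\mathcal J'$. Both are zero because $R\perp\mathcal A$.

The last term pairs $S_3$ with $S_3'$. These sets have fewer than $h$ cells in each line, so by König's edge coloring theorem each splits into at most $h$ matchings. Take one matching from each, with entries $u_a$ at $(a,\pi(a))$ and $v_c$ at $(c,\sigma(c))$. Their contribution to (13) is
$$\sum_{a,c}u_av_c\,\phi_{ac}\psi_{\sigma(c)\pi(a)}.$$
By (G3) and Cauchy–Schwarz over the matchings, the whole term is at most $(2hL^2/\sqrt q)\|R\|^2\le\|R\|^2/100$ in absolute value. This proves (12).

Now
$$\|R\|^2=\langle R-\Pi R,R\rangle+\langle\Pi R,R-\Pi'R\rangle+\langle\Pi R,\Pi'R\rangle.$$
Since $R-\Pi R=P-\Pi P$ and $R-\Pi'R=P-\Pi'P$, inequality (12) gives $\|R\|=O(\rho)$.

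**Step 3: thresholding.** Each of $A_0$ and $A_1$ has at most $h^2$ nonzero entries. By (G1),
$$|\langle A_0,\Phi^tA_1\Psi\rangle|\le\frac{h^2L^2}{q}\|A_0\|\|A_1\|\le\tfrac12\|A_0\|\|A_1\|.$$
Since $\|A_0+\Phi^tA_1\Psi\|\le3$, both $\|A_0\|$ and $\|A_1\|$ are $O(1)$. Every entry of $\Phi^tA_1\Psi$ is therefore $O(hL^2/q)$.

Let $\lambda\in\{\tau,\tau'\}$. The supports of $A_0$ and $[P]_\lambda$ together contain at most $h^2+9/\lambda^2\le13\sqrt q$ cells. On those cells,
$$[P]_\lambda-A_0=\Phi^tA_1\Psi+R-(P-[P]_\lambda),$$
and the last term has at most $h^2$ nonzero entries there, each of absolute value below $\tau$. Hence
$$\|[P]_\lambda-A_0\|\le O(hL^2q^{-3/4})+\|R\|+\tau h=O(\rho),$$
where we used $L^2q^{-3/4}\le q^{-1/4}\le\tau$.

The same argument applied to $P'=A_1+\Phi A_0\Psi^t+\Phi R\Psi^t$ gives $\|[P']_\lambda-A_1\|=O(\rho)$. The three bounds of the lemma follow from the triangle inequality. ∎
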